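# Profiles Are Gaussian up to a Polylogarithmic Factor in the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The profile of a sample is sufficient for every label-invariant inference, but its distribution is hard to work with. We show that it can be exchanged for independent Gaussians. We give an explicit Gaussian model that can be simulated from a profile of $n\,\mathrm{polylog}\,n$ samples, and from which a profile of $n$ samples can be simulated. Neither simulation knows the source, and both have vanishing total-variation error, uniformly over all distributions on all countable alphabets. Every label-invariant testing or estimation problem therefore has, up to a polylogarithmic factor, the sample complexity of a Gaussian problem. It follows that every such task can be made differentially private at polylogarithmic cost. It also follows that, up to the same change in sample size, one Euclidean packing number determines the profile redundancy and distinguishability of every collection of sources.

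## 1 Introduction

Compression, estimation, and testing over large alphabets often involve a source only through its multiset of probabilities. The relevant data is then the *profile* of the sample. Profile distributions are unwieldy, and each problem has needed its own way around them. We give one reduction to Gaussian observations that covers all sources and all problems.

### 1.1 Profiles

Count how often each symbol occurs in a sequence, and discard the symbols. The remaining multiset is the profile [19]. For example, mississippi has profile $\{1,2,4,4\}$. Profiles suffice for estimating entropy or support size, for testing any symmetric property, and for compressing patterns. Their probabilities are, up to normalization, permanents.

### 1.2 Comparison of experiments

An *experiment* assigns to each discrete distribution $P$ the law of an observation. Let $\mathcal E_n$ be the experiment that reveals the profile of $n$ *i.i.d.* samples.

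Following Le Cam [14], write $\mathcal E\succeq_\delta\mathcal F$ if one randomized map, the same for all $P$, turns the observation of $\mathcal E$ into a variable within total variation $\delta$ of the observation of $\mathcal F$. For any loss in $[0,1]$, each procedure for $\mathcal F$ then gives a procedure for $\mathcal E$ whose risk at every $P$ is larger by at most $\delta$.

### 1.3 Redundancy and distinguishability

For a collection $\mathcal P$ of sources, let $\mathcal P^n_\Phi$ be the set of their length-$n$ profile distributions. Its *redundancy* $\overline R$ is its minimax KL divergence from a single distribution, in bits. Its *distinguishability* $M(\cdot,\epsilon)$ is the size of the largest subset whose members can each be identified from one observation with error at most $\epsilon$. Acharya, Das, and Orlitsky [2] show that

$$(1-\epsilon)\log_2 M(\mathcal P^n_\Phi,\epsilon)\le \overline R(\mathcal P^n_\Phi)+1. \tag{1}$$

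For labeled samples there is no converse. The sources that output $0$ with probability $1-\delta$, and otherwise a symbol of their own, have infinite redundancy. Yet for small $\delta$ no two of them can be told apart.

### 1.4 Previous results

For the collection of all sources, [2] showed that both sides of (1) grow as $n^{1/3}$ up to logarithmic factors. The same was shown for worst-case redundancy in [1].

Several tools approximate profile distributions under restrictions. The wishful-thinking theorem [23] treats the numbers of singletons, doubletons, and so on as independent, when all probabilities are below a small multiple of $1/n$. The central limit theorems of [9, 22] need variances that are large compared with the dimension. Permutation mixtures are compared with *i.i.d.* mixtures in [11], and with the uniform source in [6]. Profile maximum likelihood competes with every estimator of a symmetric property, but its general guarantee requires an exponentially small error probability [3, 12].

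Gaussian approximations of whole experiments are known for smooth densities [18] and for multinomials with few, comparable probabilities [7]. We know of none for profiles of unrestricted sources.

Profiles can be released privately with small sorted-$\ell_1$ error, which gives private versions of estimators with low sensitivity [21]. For labeled data, privately generating even one fresh sample requires a sample size linear in the alphabet size [20].

### 1.5 New results

Fix an integer $\ell$ with $\ln n\le\ell\le\sqrt n$. The main case is $\ell=\lceil\ln n\rceil$. Put $L=\ell^{10}$ and $N=4Ln$. Let $S_k$ be the number of symbols that appear at least $k$ times in a sample whose length is Poisson with mean $N$. With $k^+=k+\lceil\sqrt k\rceil$, define

$$A_k=\mathbb E S_k,\qquad V_k=1+A_k-A_{k^+}.$$

Let $h(k)$ be the largest power of two not exceeding $\max(1,\sqrt{k/L})$. Let $\mathcal K$ be the set of $k\in[1,2N]$ divisible by $h(k)$. It contains every positive $k<4L$. We use two Gaussian models.

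* **Model 1.** Observe independent variables $\mathcal N(A_k,V_k)$, for $k\in\mathcal K$.
* **Model 2 (white noise).** Observe the vector
$$\Psi_{k,s}(P)=\sqrt s\,e^{(\mathrm iA_k-V_k)/s},\qquad k\in\mathcal K,\quad s=1,2,4,\dots,8^\ell,$$
with independent $\mathcal N(0,1)$ noise on every real and imaginary part.

Let $\mathcal G_n$ consist of $\ell^{14}$ independent observations from either model. Theorems 10 and 11 show that for all sufficiently large $n$,

$$\mathcal E_{\ell^{38}n}\ \succeq_{1/\ell}\ \mathcal G_n\ \succeq_{1/\ell}\ \mathcal E_n. \tag{2}$$

Upper and lower bounds thus transfer between profiles and Gaussians for every decision problem with bounded loss, including composite tests and high-dimensional estimation.

The first simulation in (2) can be made private. Hence an $\varepsilon$-differentially private algorithm can turn $n\,\mathrm{polylog}(n)/\varepsilon$ samples into a synthetic length-$n$ profile that is statistically indistinguishable from a real one (Corollary 12). Any label-invariant analysis can be run on it unchanged.

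The two simulations together reverse (1) for every collection (Theorem 13):

$$\overline R(\mathcal P_\Phi^n)\le14\log_2M(\mathcal P_\Phi^{\ell^{38}n},1/3)+O(\ell^2).$$

We have not optimized the exponents, and we make no claim about running time. Section 6 shows that for white noise the factor in (2) cannot be a constant. It also shows that expected counts do not suffice for joint profiles of two sources.

### 1.6 Outline

Section 2 collects three tools. Sections 3 and 4 construct the two simulations. Section 5 treats redundancy, and Section 6 the limits of the result. The longer calculations are in the Appendix.

## 2 Preliminaries

Throughout, $n$ exceeds an absolute constant, and $a\lesssim b$ means $a=O(b)$ with an absolute constant. The norm of a measure is its total variation norm. A quantity is *negligible* if its norm is $e^{-\omega(\ell)}$ uniformly in $P$. Since $N\le e^{2\ell}$, it remains negligible when multiplied by a fixed power of $N$.

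### 2.1 Poisson sampling

Let $\mathrm{poi}(\lambda,k)=e^{-\lambda}\lambda^k/k!$. In a sample of length $\mathrm{poi}(N)$, the symbol counts are independent $\mathrm{poi}(Np_i)$ variables. Call $X\sim\mathrm{poi}(\lambda)$ *stray* if $|\sqrt X-\sqrt\lambda|\ge\ell$.

**Lemma 1.**

(a) *$\Pr(|\sqrt X-\sqrt\lambda|\ge u)\le2e^{-u^2}$. Among Poisson variables whose means add to at most $N$, the expected number of strays is negligible.*

(b) *$\mathrm{Var}\,S_k\lesssim V_k$.*

(c) *Every $A_k$ differs negligibly from a fixed linear combination of those $A_{k'}$, $k'\in\mathcal K$, with $|\sqrt{k'}-\sqrt k|\le1$. Its coefficients have absolute sum at most $2\ell^2$.*

### 2.2 Sampling with an unknown parameter

Plugging an estimate into a density makes a small error, and we will need to add up polynomially many such errors. The next lemma makes each one negligible. It is in the spirit of Bernoulli factories [13] and reductions by signed kernels [15].

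**Lemma 2.** *Let $\pi$ be a probability measure. Let $R(\theta,x)$ be holomorphic in $\theta$ on the open unit ball of a norm on $\mathbb C^d$, and real for real $\theta$. Suppose that $R(0,\cdot)=1$, $\int R(\theta,\cdot)\,d\pi=1$, and $\|R(\theta,\cdot)\|_{L^\ell(\pi)}\lesssim1$. Given $\ell$ i.i.d. real vectors of norm $O(1/\ell)$ and unknown mean $\theta$, one can generate a point whose law differs negligibly from $R(\theta,\cdot)\pi$.*

*Proof.* Let $R_k$ be the symmetric $k$-linear form giving the degree-$k$ Taylor term of $R$. Cauchy's estimate and polarization give
$$\|R_k(\theta_1,\dots,\theta_k)\|_{L^\ell}\lesssim e^k\prod_i\|\theta_i\|.$$
From the inputs $\xi_i$, form $\hat R=1+\sum_{k=1}^\ell R_k(\xi_1,\dots,\xi_k)$. This function is real, integrates to one, and satisfies $\|\hat R-1\|_{L^\ell}\lesssim1/\ell$. Its negative part has integral at most $\|\hat R-1\|_{L^\ell}^\ell$, which is negligible.

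Sample from the normalized positive part of $\hat R\pi$. By independence, $\mathbb E\hat R$ is the degree-$\ell$ Taylor polynomial of $R$ evaluated at $\theta$, and the remainder is negligible. ∎

By Cauchy's estimate, a negligible bias in the inputs is also harmless.

### 2.3 Profiles with complex rates

Identify the profile $\{k_1,k_2,\dots\}$ with the monomial $z_{k_1}z_{k_2}\cdots$, where $z_0=1$. Complex measures on profiles become power series with absolutely summable coefficients. These form a commutative Banach algebra $\mathcal A$ without zero divisors. Put

$$\kappa(\zeta)=\sum_{k\ge0}\mathrm{poi}(\zeta,k)z_k,\qquad\text{so that}\qquad\kappa'(\zeta)=\sum_{k\ge1}\mathrm{poi}(\zeta,k-1)(z_k-z_{k-1}).$$

Independent Poisson counts with rates $\lambda_i$ have profile law $\prod_i\kappa(\lambda_i)$.

We will prescribe the moments of a few rates, and this can force the rates to be complex. Fix a *center* $c\ge1/200$ and $m\le2\ell$, and let $\tau(y)=\ell^2(y-c)/\sqrt c$. For $p\in\mathbb C^m$, let $|p|=\max_k|p_k|/m$. Let $\{\zeta_1,\dots,\zeta_m\}$ be the unique multiset with $\sum_i\tau(\zeta_i)^k=p_k$ for $1\le k\le m$.

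Let $\pi_p$ be the symmetrization of $\bigotimes_i\mathrm{poi}(\zeta_i,\cdot)$. It has total mass one, and its image on profiles is $\Gamma(p)=\prod_i\kappa(\zeta_i)$. Let $\Omega$ be the set of count vectors with all entries within $\ell\sqrt c$ of $c$.

**Lemma 3.** *For $|p|\le1$, we have $\|\pi_p\|\lesssim1$, the restriction of $\pi_p$ to $\Omega^c$ is negligible, and $|\pi_p/\pi_0|\lesssim1$ on $\Omega$. This ratio and $\Gamma$ are holomorphic in $p$, hence $O(1)$-Lipschitz for $|p|\le1/2$. If $p$ is real and $|p|\lesssim1/\ell$, the ratio is real and equals $1+O(1/\ell)$ on $\Omega$, so $\|\pi_p\|-1$ is negligible.*

## 3 From Gaussians to profiles

We first estimate the source roughly. Around this estimate, we factor the true profile law into pieces that each depend on a few nearby $A_k$. We then sample the pieces using Lemma 2.

### 3.1 Measurements and the pilot

Let $\eta=\ell^{-4}$. A *measurement* is a vector $(\hat A_k)_{k\in\mathcal K}$ with independent coordinates such that $\mathbb E\hat A_k=A_k$ and $|\hat A_k-A_k|\le\eta\sqrt{V_k}$.

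**Lemma 4.** *In either model, $\ell^{12}$ observations yield a measurement, up to negligible total variation.*

We may therefore assume that we have $\ell^2$ independent measurements. Use one of them to choose a *pilot* $Q$. It is the first finitely supported rational distribution, in a fixed enumeration, with
$$|\hat A_k-A_k(Q)|\le2\eta\sqrt{V_k(Q)}\qquad(k\in\mathcal K).$$
Such a $Q$ exists by continuity. We condition on it from now on.

Let $D_k=A_k(P)-A_k(Q)$ and $U_k=V_k(P)+V_k(Q)$. A fresh measurement gives unbiased estimates $\hat D_k=\hat A_k-A_k(Q)$, and

$$|D_k|,\ |\hat D_k|\le4\eta\sqrt{U_k}\qquad(k\in\mathcal K). \tag{3}$$

Our target is the profile of $\mathrm{poi}(2n)$ samples. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\nu_1\ge\nu_2\ge\cdots$ be $2n$ times the probabilities of $P$ and of $Q$, padded with zeros. The *position* of a rate $y$ is $x(y)=\sqrt{Ly}$.

**Lemma 5.** *$|x(\lambda_i)-x(\nu_i)|\le10\ell$ for every $i$.*

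For a set $g$ of indices, let
$$F_g(y)=\sum_{i\in g}\big(\mathbf 1\{y<\lambda_i\}-\mathbf 1\{y<\nu_i\}\big),\qquad y>0.$$
Write $F$ for the sum over all indices. For any partition of the indices, $\sum_g\int|F_g|\le4n$. Also,

$$\int f'F_g=\sum_{i\in g}\big(f(\lambda_i)-f(\nu_i)\big),\qquad D_k=2L\int\mathrm{poi}(2Ly,k-1)F(y)\,dy. \tag{4}$$

### 3.2 Windows and blocks

The objects defined here depend only on the pilot.

*Windows.* For $j\ge1$, window $j$ is $[(j-1)\ell,j\ell)$. Draw $X\sim\mathrm{poi}(Ly)$ and clip $\sqrt X$ to $[x(y)-\ell,x(y)+\ell]$. Let $\psi_j(y)$ be the probability that the result lies in window $j$. Then $\sum_j\psi_j=1$, and $\psi_j(y)=0$ unless $|x(y)-j\ell|\le2\ell$.

Index $i$ is *near* window $j$ if $|x(\nu_i)-j\ell|\le20\ell$. Let $\rho_j$ be the number of such indices. A set of indices is near $j$ if one of its members is.

*Blocks.* Split the indices into *clusters* wherever $x(\nu_i)-x(\nu_{i+1})>40\ell$. Each window is near at most one cluster. A cluster with fewer than $\ell$ indices forms one *small* block. Cut every other cluster into *large* blocks of between $\ell$ and $2\ell$ consecutive indices. The pilot positions in a block span at most $80\ell^2$.

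*The low block.* Let $x_0=\sqrt L/10$ and $T(x)=1+\#\{i:x_0\le x(\nu_i)\le x\}$. Since $T\le1+200n<4^\ell$, there is an $x_*\in[x_0,x_0+200\ell^3]$ with

$$T(x_*+100\ell^2)\le2T(x_*). \tag{5}$$

Merge all blocks that contain a pilot position at most $x_*$ into one *low block*, labeled $0$. Call the windows near it low. The other blocks, at most $200n$ in number, are *regular*.

*Sharing the windows.* Let $d_j$ be the number of blocks near window $j$. Define
$$\omega_0=\sum_{j\text{ low}}\psi_j,\qquad\omega_g=\sum_{j\text{ near }g,\ j\text{ not low}}\psi_j/d_j\quad\text{for regular }g.$$
Both $F_0$ and $\omega_0$ vanish beyond $y=1/50$.

By Lemma 5, if $y$ lies between $\lambda_i$ and $\nu_i$ and $\psi_j(y)>0$, then $i$ is near $j$. Hence $\sum_h\omega_h=1$ wherever some $F_g\ne0$. Moreover $|F|\le\rho_j$ wherever $\psi_j>0$, so $|F\omega_g|\le2|g|$ for regular $g$.

### 3.3 Factoring the profile law

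Let $g$ be a regular block of size $m$, and take one of its pilot rates as the center $c$. The interval $I_g=\{y:|x(y)-x(c)|\le100\ell^2\}$ supports $F_g$ and $\omega_g$, and $|\tau|\lesssim1/\ell$ on it. For a real function $H$ on $I_g$ with $|H|\le2m$, define

$$p_k(H)=\sum_{i\in g}\tau(\nu_i)^k+\int(\tau^k)'H,\qquad B_g(H)=\Gamma(p(H)).$$

For an absolute constant $C$,
$$|p_k(H)|\le m(C/\ell)^k. \tag{6}$$
So by Lemma 3, any product of these factors over distinct regular blocks has norm at most $2$. By (4), $B_g(0)$ is the block's profile law under the pilot, and $B_g(F_g)$ is its true law.

The true law depends on $F_g$, which the measurements do not resolve. We will show that all the $F_g$ can be replaced at once by the smoothed functions $F\omega_g$.

The derivative of $B_g$ in direction $\dot H$ is $\int\partial_g(y)\dot H(y)\,dy$, where
$$\partial_g(y)=\sum_k\frac{\partial\Gamma}{\partial p_k}\,(\tau^k)'(y).$$
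The next lemma says that it hardly matters which of two neighboring blocks receives a perturbation. Its proof truncates a Taylor series in a scaling parameter, as in Barvinok's treatment of permanents [5].

**Lemma 6** (Exchange)**.** *Let $g$ be a large regular block and $y\in I_g$. Then $\kappa(y)\partial_g(y)-\kappa'(y)B_g$ is negligible. If $h$ is another such block and $y\in I_h$, then $\partial_g(y)B_h-B_g\partial_h(y)$ is negligible. Both statements hold for all admissible arguments of $B_g$ and $B_h$.*

For $0\le y\le1/50$, $\kappa(y)$ has an inverse of norm $O(1)$. For $0\le t\le1$, define

$$B_0(t)=\prod_{i\in0}\kappa(\nu_i)\cdot\exp\Big(t\int\frac{\kappa'}{\kappa}F_0\Big),\qquad W=\int\frac{\kappa'}{\kappa}F\omega_0.$$

Then $B_0(1)$ is the true law of the low block.

**Lemma 7.** *$\|B_0(t)\|\lesssim1$, and $\int_0^1\|B_0(t)W\|\,dt\lesssim\ell^{-3}$.*

**Lemma 8** (Factorization)**.**
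$$\Big\|\prod_i\kappa(\lambda_i)-B_0(0)\prod_{g\ne0}B_g(F\omega_g)\Big\|\lesssim\ell^{-3}.$$
*After all multiplicities up to $\ell$ are erased, the difference is negligible.*

*Proof.* The path
$$\Pi(t)=B_0(t)\prod_{g\ne0}B_g\big((1-t)F\omega_g+tF_g\big)$$
joins the two measures. Let $\partial_0=B_0\kappa'/\kappa$ and $Z_g(y)=\partial_g(y)\prod_{h\ne g}B_h$. Since $F=\sum_gF_g$, and $\sum_h\omega_h=1$ wherever some $F_g\ne0$,

$$\Pi'(t)=\int Z_0F_0+\sum_{g\ne0}\int Z_g(F_g-F\omega_g)=\Pi(t)W+\sum_{g,h}\int(Z_g-Z_h)F_g\omega_h.$$

Suppose $g\ne h$ and $F_g(y)\omega_h(y)\ne0$. Then some window is near both blocks. Each regular block among them therefore shares its cluster with another block, so it is large, and its interval contains $y$. By Lemma 6, $Z_g(y)-Z_h(y)$ is negligible. The double sum is thus negligible, and Lemma 7 bounds the integral of $\Pi(t)W$.

Erasure is the contractive homomorphism that sets $z_1=\dots=z_\ell=1$. For $y\le1/50$, it maps $\kappa'(y)$ to an element of norm at most $2/\ell!$. It therefore makes $W$ negligible. ∎

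### 3.4 Sampling the factors

The factor $B_0(0)$ is a known probability law. Each other factor is determined by $\delta_g=p(F\omega_g)-p(0)$. The coordinates of $\delta_g$ are smoothed local moments, of the kind used in [10, 12].

**Lemma 9.** *Let $j$ be a window near a regular block $g$, and let $k\le|g|$. Up to a negligible error, $\int(\tau^k)'\psi_jF$ is a real linear form in those $D_{k'}$, $k'\in\mathcal K$, with $|\sqrt{k'/2}-j\ell|\le4\ell$. Its coefficients depend only on the pilot and have absolute sum $O(1)$.*

For these $k'$, Lemmas 1(a) and 5 give $U_{k'}\lesssim\rho_j$. Substituting $\hat D$ for $D$ gives an estimate $\hat\delta_g$ with negligible bias. By (3),
$$|\hat\delta_g|\lesssim\eta\sum_j\sqrt{\rho_j}/d_j,$$
where $j$ runs over the windows in $\omega_g$.

Collect the regular blocks into *groups* according to the label $\lfloor x(c)/\ell^2\rfloor$ of their centers. A group is near $O(\ell)$ windows, and $\rho_j\le2\ell d_j$ for each window that is not low. By Cauchy–Schwarz, within one group,

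$$\sum_g|\hat\delta_g|^2\lesssim\ell\eta^2\sum_j\rho_j/d_j\lesssim\ell^3\eta^2=\ell^{-5}. \tag{7}$$

We apply Lemma 2 to a whole group, with parameter $\theta=(\theta_g)$ and norm $\ell(\sum_g|\theta_g|^2)^{1/2}$. Let $\pi$ be the product, over the group, of the pilot laws $\pi_{p(0)}$, each conditioned on its set $\Omega$.

By Lemma 3, on the unit ball the function $Y_g=\pi_{p(0)+\theta_g}/\pi_{p(0)}-1$ satisfies $|Y_g|\lesssim|\theta_g|\le1/\ell$, and its mean under $\pi$ is negligible. Put
$$R=\prod_g(1+Y_g-\mathbb E_\pi Y_g).$$
The factors are independent with mean one, so
$$\mathbb E_\pi|R|^\ell\le\exp\Big(O\big(\ell^2\textstyle\sum_g|\theta_g|^2\big)\Big)\lesssim1.$$
For real $\theta$, the measure $R\pi$ differs negligibly from $\bigotimes_g\pi_{p(0)+\theta_g}$. By (7), the estimates have norm $O(\ell^{-3/2})$. So $\ell$ measurements let us sample the group's product $\prod_gB_g(F\omega_g)$ with negligible error.

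Groups whose labels differ by at least $300$ read disjoint coordinates. Use $\ell$ fresh measurements for each residue of the label modulo $300$. The outputs of all groups are then independent. Take their union with a sample from $B_0(0)$. By Lemma 8, the result is within $O(\ell^{-3})$ of the profile of $\mathrm{poi}(2n)$ samples.

Finally, arrange a sequence with this profile in random order and keep its first $n$ symbols. A $\mathrm{poi}(2n)$ length is below $n$ with negligible probability. We have proved the following.

**Theorem 10.** *For either model, $\mathcal G_n\succeq_{1/\ell}\mathcal E_n$. Moreover, the multiplicities exceeding $\ell$ in a sample of length $\mathrm{poi}(2n)$ can be simulated from $\mathcal G_n$ with negligible error.*

## 4 From profiles to Gaussians

An algorithm is *$\varepsilon$-differentially private* if replacing one input symbol changes the probability of any event by a factor of at most $e^\varepsilon$. Fix $\varepsilon\in[1/n,1]$.

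*Batches.* A batch consists of $b=\lceil\ell^6/\varepsilon\rceil$ disjoint subsamples with independent $\mathrm{poi}(N)$ lengths. For each $k\le3N$, it releases $\tilde A_k$, the average of $S_k$ over its subsamples plus independent Laplace noise of scale $2/(\varepsilon b)$.

Replacing one symbol changes the vector $(S_k)$ of one subsample by at most $2$ in $\ell_1$ norm, a fact also exploited in [21]. Anything computed from disjoint batches is therefore $\varepsilon$-differentially private.

Let $\tilde V_k=1+\tilde A_k-\tilde A_{k^+}$. Both $S_k$ and $S_k-S_{k^+}$ are sums of independent indicators with total variance $O(V_k)$. By Bernstein's inequality, the unbiased estimate $(\tilde A_k,\tilde V_k)$ is within $\sqrt{V_k}/\ell^2$ of $(A_k,V_k)$, except with probability $e^{-\Omega(\ell^2)}$.

*Independence.* Color $\mathcal K$ with $O(\ell\sqrt L)=O(\ell^6)$ colors so that points of the same color have square roots more than $4\ell$ apart. Barring strays, a symbol with $|\sqrt{Np_i}-\sqrt k|>2\ell$ contributes fixed amounts to $S_k$ and $S_{k^+}$.

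For the analysis, replace those contributions by their fixed values. Also replace any estimate outside the stated accuracy by the true value. This changes the joint law and the means negligibly. Afterwards, estimates of the same color are independent and always accurate.

*One coordinate.* Give each color $\ell+1$ batches. For each $k$ of that color, let $(a,v)$ be the estimate from the first batch. Use the maximum norm on
$$\theta=\frac{4\ell}{\sqrt v}(A-a,\ V-v).$$
The other $\ell$ batches give estimates of $\theta$ with norm $O(1/\ell)$. Let $R$ be the likelihood ratio of the model's $k$th observation at $(A,V)$ against $(a,v)$, continued holomorphically to $\|\theta\|<1$. It integrates to one. We check the norm condition of Lemma 2.

In Model 1, standardize the observation to $z\sim\mathcal N(0,1)$. Let $\alpha=(A-a)/\sqrt v$ and $\beta=V/v-1$, both of modulus at most $1/(3\ell)$. Then
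$$R=(1+\beta)^{-1/2}\exp\Big(\frac{z^2}2-\frac{(z-\alpha)^2}{2(1+\beta)}\Big),\qquad|R|^\ell\le e^{O(1+|z|)+z^2/5},$$
and the last function has bounded expectation.

In Model 2, $R=\exp\sum_i(\delta_iz_i-\delta_i^2/2)$. Here $\delta$ lists, over all $s$, the changes in $\sqrt s\,e^{-V/s}\cos(A/s)$ and $\sqrt s\,e^{-V/s}\sin(A/s)$. Differentiating,
$$\|\delta\|_2^2\lesssim\frac v{\ell^2}\sum_s\frac{e^{-v/s}}s\lesssim\ell^{-2},$$
so again $\|R\|_{L^\ell}\lesssim1$.

Lemma 2 now generates all coordinates independently, with negligible total error. Repeating $\ell^{14}$ times uses $O(\ell^{21})$ batches, of expected total length $O(\ell^{37}n/\varepsilon)$. The lengths are drawn independently of the data. In the negligible event that their sum exceeds $\ell^{38}n/\varepsilon$, output a constant.

The algorithm ignores labels, so it can also be run on a random ordering of any sequence with the observed profile. This proves the following.

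**Theorem 11.** *For $1/n\le\varepsilon\le1$ and either model, an $\varepsilon$-differentially private algorithm simulates $\mathcal G_n$ with negligible error from $\lceil\ell^{38}n/\varepsilon\rceil$ samples. In particular, $\mathcal E_{\ell^{38}n}\succeq_{1/\ell}\mathcal G_n$.*

Composing this algorithm with the $O(\ell^{-3})$-accurate simulation of Section 3 gives

**Corollary 12.** *For $1/n\le\varepsilon\le1$, there is an $\varepsilon$-differentially private algorithm that, given $\lceil\ell^{38}n/\varepsilon\rceil$ samples from any discrete $P$, outputs a profile within total variation $1/\ell$ of the profile of $n$ samples from $P$.*

## 5 Redundancy and distinguishability

In Model 2, $\mathcal G_n$ is equivalent to one observation of $\ell^7\Psi(P)$ in standard white noise. Let $r(\mathcal P)$ be the largest integer $r\ge0$ such that $\mathcal P$ has $2^r$ members whose vectors $\ell^7\Psi(P)$ are pairwise at least $4\sqrt r$ apart. Such packing numbers are known to govern Gaussian redundancy [17]. The two simulations carry this over to profiles.

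**Theorem 13.** *For every nonempty collection $\mathcal P$ of discrete distributions,*
$$\overline R(\mathcal P_\Phi^n)\le14\,r(\mathcal P)+O(\ell^2),\qquad r(\mathcal P)\le1+\log_2M(\mathcal P_\Phi^{\ell^{38}n},1/3).$$

*Proof.* Let $r=r(\mathcal P)$. For the second bound we may assume $r\ge1$. In the Gaussian model, nearest-point decoding of the packing errs with probability at most $2^re^{-2r}/2<0.14$. By Theorem 11, the maximum-likelihood rule on profiles has average error below $1/6$. At least half of the members then have error at most $1/3$.

For the first bound we use the redundancy–capacity theorem [8]. On a finite outcome space, redundancy is the supremum, over finitely supported priors, of the mutual information between source and outcome. Draw $P$ from such a prior.

A maximal $4\sqrt{r+1}$-separated set has fewer than $2^{r+1}$ members. Comparing with the uniform mixture of their Gaussian laws gives $I(P;\mathcal G_n)\le13(r+1)$ bits.

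Let $\varphi$ be the profile of $\mathrm{poi}(2n)$ samples, $\varphi'$ its multiplicities above $\ell$, and $\varphi''$ their simulation from Theorem 10. Couple them so that $\varphi'\ne\varphi''$ with negligible probability. A profile can be encoded in a number of bits linear in its length, so $H(\varphi'\mid\varphi'')\lesssim1$. Also $H(\varphi\mid\varphi')\lesssim\ell^2$, since only $\ell$ integers of mean at most $2n$ are missing. Hence
$$I(P;\varphi)\le13r+O(\ell^2).$$
The length is independent of $P$ and is at least $n$ with probability $1-o(1)$. So the length-$n$ profile carries information at most $(1+o(1))I(P;\varphi)$. ∎

## 6 Limits

*A constant factor does not suffice.* Suppose some white-noise model lay between $\mathcal E_{Cn}$ and $\mathcal E_n$ with vanishing errors. Consider a point mass and the source $(1-1/n,1/n)$. The total variation between their length-$Cn$ profiles is bounded away from one, so their Gaussian means stay at bounded distance. An event of vanishing probability under one then has vanishing probability under the other. But two distinct symbols appear among $n$ samples with probability $0$ under the first source and $1-1/e+o(1)$ under the second.

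*Expected counts do not suffice for two sources.* The *joint profile* of two samples is the multiset of their pairs of counts. Its expectation lists the expected number of symbols with each pair.

**Proposition 14.** *For infinitely many $n$, there are two pairs of sources whose joint profiles at length $\mathrm{poi}(n)$ can be distinguished with error below $1/7$, although their expected joint profiles at every length $\mathrm{poi}(n')$ with $n'\le n^{3/2}/\ln^2n$ are within $n^{-\omega(1)}$ in $\ell_1$.*

*Proof.* Let $n=100m^2$ and $\theta_j=(2j+b)\pi/m$ for $1\le j\le m$, where $b\in\{0,1\}$ selects the pair. The two sources give symbol $j$ probabilities $(1+\frac12\cos\theta_j)/m$ and $(1+\frac12\sin\theta_j)/m$. If its counts are $X_j$ and $Y_j$, then
$$\prod_{j=1}^m2\Big(\frac mn(X_j+\mathrm iY_j)-1-\mathrm i\Big)$$
is a function of the joint profile. Its mean is $\prod_je^{\mathrm i\theta_j}=\pm1$, with opposite signs for the two values of $b$. Its variance is at most $(1+12m/n)^m-1<1/7$. Chebyshev's inequality gives the first claim.

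For $|f|\le1$, let $G(\theta)$ be the expectation of $f(X,Y)$ for one symbol with angle $\theta$, at length $\mathrm{poi}(n')$. This function is entire and periodic, and $|G(\theta\pm\mathrm iy)|\le e^{O(n'y^2/m)}$ for $0\le y\le1$.

Shift the contour by $y=\min(1,cm^2/n')$ for a small constant $c$. The Fourier coefficient at $qm$, $q\ne0$, is then at most $e^{-|q|my/2}$, and $my\gtrsim\ln^2n$. Thus $\sum_jG(\theta_j)$ depends on $b$ only through a term of size $n^{-\omega(1)}$. ∎

## Appendix

**Proof of Lemma 1:** (a) The tail bound is Chernoff's, using $y\ln(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$. At most $N$ of the means exceed one. A variable with mean $\lambda\le1$ is stray with probability at most $\lambda/(\ell^2)!$.

(b) Let $X\sim\mathrm{poi}(\lambda)$ and $E=\{k\le X<k^+\}$. At $\lambda=k$, $\Pr(E)$ is bounded below by an absolute constant. By the monotone likelihood ratio property, $\Pr(E\mid X\ge k)$ decreases in $\lambda$ and $\Pr(E\mid X<k^+)$ increases. Hence $\Pr(X\ge k)\Pr(X<k)\lesssim\Pr(E)$ for all $\lambda$. Sum over the symbols.

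(c) For $k>2N$, $A_k$ is negligible by (a), and such terms may be dropped. So assume $4L\le k\le2N$, and let $h=2h(k)$. Interpolate at the $2\ell$ consecutive multiples of $h$ whose central interval contains $k$. They lie within $\sqrt k$ of $k$, and those not exceeding $2N$ belong to $\mathcal K$. Each Lagrange coefficient has modulus at most $(\ell!)^2/(\ell!(\ell-1)!)=\ell$.

Symbols with mean $\lambda<k/4$ contribute negligibly, by (a). For the others,
$$\Pr(X\ge k)=1+\frac1{2\pi}\int_{-\pi}^\pi e^{\lambda(e^{\mathrm it}-1)}\frac{e^{-\mathrm itk}-1}{1-e^{-\mathrm it}}\,dt$$
extends to a real function of real $k$. Its derivative of order $2\ell$ is bounded by
$$\tfrac14\int|t|^{2\ell-1}e^{-\lambda t^2/5}\,dt\le(5\ell/\lambda)^\ell.$$
The interpolation error for each of these at most $N$ symbols is therefore at most $(5\ell h^2/\lambda)^\ell\le(80\ell/L)^\ell$. ∎

**Proof of Lemma 3:** The polynomial $\prod_i(1-\tau(\zeta_i)z)$ is the degree-$m$ Taylor polynomial of $E(z)=\exp(-\sum_{k\le m}p_kz^k/k)$. On $|z|\le1/2$ we have $|E|\le2^m$. So on $|z|\le1/8$ the Taylor remainder is less than $2^{-m}$, whereas $|E|\ge(7/8)^m$. The polynomial has no zero there, and hence $|\zeta_i-c|\le8\sqrt c/\ell^2$.

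Now $|\mathrm{poi}(\zeta,k)|=e^{|\zeta|-\mathrm{Re}\,\zeta}\,\mathrm{poi}(|\zeta|,k)$, and $|\zeta_i|-\mathrm{Re}\,\zeta_i\lesssim\ell^{-4}$. This bounds $\|\pi_p\|$. With Bennett's inequality, it also bounds the variation outside $\Omega$ by $e^{-\Omega(\ell\ln\ell)}$.

Write $\zeta_i=c(1+v)$. For $|X-c|\le\ell\sqrt c$,
$$\log\frac{\mathrm{poi}(\zeta_i,X)}{\mathrm{poi}(c,X)}=(X-c)v+O(X|v|^2)=O(1/\ell).$$
Since $m\le2\ell$, the ratio $\pi_p/\pi_0$ is bounded on $\Omega$.

Each value of $\pi_p$ is $e^{-\sum\zeta_i}$ times a symmetric polynomial in the $\zeta_i$ with real coefficients. It is therefore holomorphic in $p$, and real for real $p$. Being bounded and coefficientwise holomorphic, $\Gamma$ is holomorphic. The remaining claims follow from Cauchy's estimate and the fact that $\pi_p$ has total mass one. ∎

**Proof of Lemma 4:** In Model 1, average the observations. Conditioning each error to be at most $\eta\sqrt{V_k}$ is a negligible change. It preserves symmetry and independence.

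Model 2 winds $A_k$ around circles at all dyadic scales, as in Assouad's embedding [4]. Average the observations to get $Y_{k,s}$. Up to a negligible change, the noise terms are independent, rotation invariant, and of modulus at most $\ell^{-5}$.

Fix $k$, and let $s_0$ be the least $s$ with $|Y_{k,s}|\ge\sqrt s/3$. Then $V_k/2\le s_0<2V_k$. For $s\ge s_0$,
$$s\arg Y_{k,s}=A_k+O(\ell^{-5}\sqrt s)\pmod{2\pi s}.$$
At the largest scale there is no ambiguity, because $A_k\le N<8^\ell$. Descend through the scales, each time choosing the representative nearest the previous one. At $s_0$ the error is $O(\ell^{-5}\sqrt{V_k})$.

Reflecting each noise term across the line through $0$ and $\Psi_{k,s}$ preserves $s_0$ and negates the error. The estimate is thus unbiased. ∎

**Proof of Lemma 5:** By symmetry, suppose that $x(\lambda_i)>x(\nu_i)+10\ell$. Then $i\le N$. Consider those $k$ with
$$\sqrt2\,x(\nu_i)+\ell\le\sqrt k\le\sqrt2\,x(\lambda_i)-\ell.$$
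This range of $\sqrt k$ is longer than $12\ell$. By Lemma 1(a), both $G_k=i-\frac12-A_k(Q)$ and $H_k=A_k(P)-i+\frac12$ are at least $1/4$ on it. Also, $G_k$ is nondecreasing and at most $N$.

If $k\in\mathcal K$ and $k^+$ are both in the range, then $D_k=G_k+H_k$ and $U_k\le5(G_{k^+}+H_k)$. By (3),
$$\tfrac12(G_k+H_k)\le D_k^2\le80\eta^2(G_{k^+}+H_k),$$
so $G_{k^+}\ge3G_k$. Passing from $k$ to the first point of $\mathcal K$ at or above $k^+$ increases $\sqrt k$ by at most $2$. Hence $G$ triples at least $5\ell$ times, contradicting $N\le e^{2\ell}$. ∎

**Proof of Lemma 6:** The rates $\zeta_i$ of $B_g(H)$ are characterized by
$$\sum_if(\zeta_i)=\sum_{i\in g}f(\nu_i)+\int f'H$$
for all polynomials $f$ of degree at most $m$. They do not depend on the center, so we may center both blocks at $y$. Then (6) still holds, and $\partial_g(y)=\tau'\,\partial\Gamma/\partial p_1$, where $\tau'=\ell^2/\sqrt y$.

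Work with formal power series over the fraction field of $\mathcal A$. Write $\log(\kappa(y+u/\tau')/\kappa(y))=\sum_{k\ge1}c_ku^k$. Then
$$\Gamma=\kappa(y)^m\exp\sum_{k\ge1}c_kp_k,\qquad\tau'c_1=\kappa'(y)/\kappa(y).$$
Give $p_j$ weight $j$. For $k>m$, the power sum $p_k$ is a polynomial of weight $k$ in $p_1,\dots,p_m$. Hence $\partial\Gamma/\partial p_1-c_1\Gamma$ contains only terms of weight at least $m\ge\ell$.

Replace each $p_k$, in both blocks, by $s^kp_k$. The two expressions in the lemma become $\mathcal A$-valued holomorphic functions of $s$ that vanish to order $\ell$ at $0$. By (6) and Lemma 3, they have norm $O(\ell^2)$ for $|s|\le\ell/(2C)$. The Schwarz lemma bounds them at $s=1$ by $O(\ell^2)(2C/\ell)^\ell$. ∎

**Proof of Lemma 7:** Let $m_r=\sum_{i\in0}(\lambda_i^r+\nu_i^r)$ and $w_r=\int y^{r-1}\omega_0F\,dy$.

*Rounding.* We have $B_0(t)=\exp\int(\kappa'/\kappa)E_t$, where
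$$E_t(y)=\sum_{i\in0}\big((1-t)\mathbf 1\{y<\nu_i\}+t\mathbf 1\{y<\lambda_i\}\big).$$
The function $\lfloor E_t\rfloor$ is nonincreasing and integrable. Almost everywhere it equals $\#\{i:\alpha_i>y\}$ for some rates $\alpha_i\le1/50$. Thus $B_0(t)$ is $\prod_i\kappa(\alpha_i)$ times a factor of norm $O(1)$, which proves the first claim. Also,
$$1+\sum_i\alpha_i^r\gtrsim t(1-t)(1+m_r).$$

*Smoothing.* We use a standard argument, compare [16]. The law $\kappa(\alpha_i)$ contains $(z_k+z_{k-1})/2$ as a mixture component of weight $q_i=2\,\mathrm{poi}(\alpha_i,k)$. Suppose that $J$ factors select this component. Their product with $z_k-z_{k-1}$ has norm twice the largest $\mathrm{Bin}(J,1/2)$ probability, which is $O((1+J)^{-1/2})$. Moreover,
$$\mathbb E\frac1{1+J}=\int_0^1\mathbb Es^J\,ds\lesssim\frac1{1+\sum_iq_i}.$$
For $k\le r$ we have $\sum_iq_i\gtrsim\sum_i\alpha_i^r/k!$, so
$$\|B_0(t)(z_k-z_{k-1})\|\lesssim\sqrt{\frac{k!}{t(1-t)(1+m_r)}}.$$

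On $|y|\le1/2$, the inverse of $e^y\kappa(y)$ has norm at most $3$. It therefore equals $\sum_hC_hy^h$ with $\|C_h\|\le3\cdot2^h$, and
$$W=\sum_{k\ge1,\,h\ge0}\frac{z_k-z_{k-1}}{(k-1)!}\,C_h\,w_{k+h}.$$
Consequently,
$$\int_0^1\|B_0(t)W\|\,dt\lesssim\sum_{r\ge1}\frac{2^r|w_r|}{\sqrt{1+m_r}}. \tag{8}$$

*The moments.* Since $|w_r|\le4n\cdot50^{1-r}$, the terms with $r>\ell^2$ have negligible sum. Fix $r\le\ell^2$.

Let $X,Y$ be independent $\mathrm{poi}(Ly)$ variables. For $k\le2(x_*+90\ell^2)^2$, let $\gamma(k)$ be the probability that $\sqrt X$ lies in a low window given $X+Y=k$. For larger $k$, let $\gamma(k)=0$. This function does not depend on $y$.

Low windows lie below $x_*+81\ell^2$. So the clipping in $\omega_0$ and the truncation in $\gamma$ matter only if $X$ or $Y$ is stray. For $y>1$ we have $\omega_0(y)=0$ and $\mathbb E\gamma(X+Y)\le2e^{-Ly/2}$. Thus for all $y$,
$$y^{r-1}|\omega_0(y)-\mathbb E\gamma(X+Y)|\lesssim e^{-\ell^2}.$$
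Put $c_k=k(k-1)\cdots(k-r+1)/(2L)^r$. By (4),
$$w_r=\sum_{k\ge r}\gamma(k-r)\frac{c_kD_k}k+O(ne^{-\ell^2}).$$

Every $k$ that contributes lies in $\mathcal K$ and has $c_k\le50^{-r}$. Markov's inequality for factorial moments gives $c_k\Pr(\mathrm{poi}(2Ly)\ge k)\le y^r$. So the low indices contribute at most $m_r$ to $c_kU_k$.

Barring strays, any other index that contributes to $U_k$ has pilot position in $(x_*,x_*+100\ell^2]$. By (5), there are at most $T(x_*)\le1+100^rm_r$ such indices. Hence $c_kU_k\lesssim2^r(1+m_r)$, and (3) gives
$$c_k|D_k|\lesssim\eta\,5^{-r}\sqrt{1+m_r}.$$
Since $\sum_{k<4L}1/k\lesssim\ell$, the right side of (8) is $O(\eta\ell)=O(\ell^{-3})$. ∎

**Proof of Lemma 9:** Let $u(y)=(Ly-j^2\ell^2)/(j\ell^2)$. For complex $s$ with $|s|=1$, let $\sigma=s/(j\ell^2)$. For independent $X,Y\sim\mathrm{poi}(Ly)$, consider
$$e_s=\mathbf 1\{\sqrt X\in\text{window }j\}\ \mathbf 1\{|\sqrt Y-j\ell|\le3\ell\}\ e^{-\sigma j^2\ell^2}(1+\sigma)^Y.$$
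This variable is bounded by an absolute constant. We claim that $\mathbb Ee_s-\psi_j(y)e^{su(y)}$ is negligible, uniformly in $y$.

If $|x(y)-j\ell|>2\ell$, then $\psi_j(y)=0$, and $e_s=0$ unless $X$ is stray. Otherwise $e^{-\sigma j^2\ell^2}(1+\sigma)^Y$ has mean $e^{su(y)}$ and bounded second moment. The clipping and the second indicator matter only for strays, so Cauchy–Schwarz gives the claim.

The conditional mean of $e_s$ given $X+Y=k'-1$ is bounded and does not depend on $y$. It vanishes unless $|\sqrt{(k'-1)/2}-j\ell|\le3\ell$, which allows $O(j\ell^2)$ values of $k'$. By (4), up to a negligible error, $\int e^{su}\psi_jF$ is a linear form in these $D_{k'}$ with absolute coefficient sum $O(j\ell^2/L)$.

Write $\tau=\tau_0+\beta u$. Then $|\tau_0|\lesssim1/\ell$. Since $j\ell\lesssim\sqrt{Lc}$, we also have $\beta=\tau'j\ell^2/L\lesssim\ell^{-2}$. If $k\tau^{k-1}=\sum_hf_hu^h$, then
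$$\sum_hh!\,|f_h|\le k(|\tau_0|+k\beta)^{k-1}\lesssim1.$$
By Cauchy's formula, $u^h$ is $h!$ times the average of $s^{-h}e^{su}$ over $|s|=1$. So, up to a negligible error, $\int(\tau^k)'\psi_jF$ is a linear form in the same $D_{k'}$, with absolute coefficient sum $O(\beta)=O(\ell^{-2})$. Take real parts and apply Lemma 1(c). ∎
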